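# The Price of Multiple Time Scales in Long Expressive Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Long Expressive Memory (LEM) lets every neuron choose its own time scale at every step. We ask how much gradient stability this freedom costs, and we answer up to absolute constants. Suppose that the simultaneous gates of a LEM differ by a factor of at most $K$. Then the largest recurrent spectral norm that excludes exploding gradients, for all widths, inputs and sequence lengths, has order $K^{-1/4}$. Randomly initialized weights already attain this order. For gated recurrent units the order is $K^{-1/2}$. More generally, we find the threshold for LEM in closed form when each individual neuron changes its scale by a factor of at most $\kappa\le K$. It is a staircase of power laws with logarithmic corrections. The proofs combine a small-gain argument in a norm of fractional smoothness with explicit networks built from Hadamard and Hilbert matrices.

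## 1 Introduction

A plain tanh recurrent network cannot have exploding gradients if its recurrent matrix has spectral norm below one (Pascanu et al., 2013). This criterion is useful because it involves neither the width nor the sequence length. Gated networks, however, update different neurons at different and changing rates, and the argument behind the criterion does not apply to them.

In LEM (Rusch et al., 2022), these rates are the central design principle. Its authors find that trained gates range over two to three orders of magnitude. They also clip the gates to $[2^{-i},1]$ and observe that accuracy rises with $i$. Their gradient bounds, in contrast, do not involve the range of scales. This suggests a question: *how small must the recurrent weights be to keep gradients bounded, when a given range of time scales is in use?*

Two ranges matter. The *spread* $K$ bounds the ratio between the scales of different neurons. The *swing* $\kappa$ bounds how far one neuron can move within that spread. In these terms:

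- we bound the gradients of the full LEM, including its state-dependent gates, whenever the recurrent spectral norms are below a constant multiple of an explicit function $1/G(\kappa,K)$ (Proposition 4.1);
- we show that this condition is sharp up to an absolute constant for every pair $(\kappa,K)$ (Proposition 4.2), and that for $\kappa=K$ it is sharp for random weights (Proposition 4.3); and
- we solve the same problem for the gated recurrent unit (GRU), obtaining a polynomial separation between the two architectures (Proposition 4.4).

Section 2 defines the threshold, Section 3 reviews earlier work, and Section 4 states the results. Complete proofs are in the Supplementary Material (**SM**).

## 2 The Time Scales of LEM

Let $\sigma=\tanh$, let $\hat\sigma$ be the logistic function, and fix $0<\Delta t\le1$. Given inputs $u_n$, LEM updates $X_n=(z_n,y_n)\in\mathbb R^{2d}$ by

$$
\begin{aligned}
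z_n&=(1-\alpha^z_n)\odot z_{n-1}+\alpha^z_n\odot\sigma(C_n), &\qquad \alpha^z_n&=\Delta t\,\hat\sigma(A_n),\\
y_n&=(1-\alpha^y_n)\odot y_{n-1}+\alpha^y_n\odot\sigma(D_n), & \alpha^y_n&=\Delta t\,\hat\sigma(B_n),
\end{aligned}\tag{1}
$$

where

$$
\begin{aligned}
A_n&=W_1y_{n-1}+V_1u_n+b_1, &\qquad B_n&=W_2y_{n-1}+V_2u_n+b_2,\\
C_n&=W_zy_{n-1}+V_zu_n+b_z, & D_n&=W_yz_n+V_yu_n+b_y.
\end{aligned}
$$

We take $X_0\in[-1,1]^{2d}$. The updates are convex combinations, so $X_n$ stays in this cube. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm, and set

$$\alpha_n=(\alpha_n^z,\alpha_n^y),\qquad \eta=\max\{\|W_1\|,\|W_2\|,\|W_z\|,\|W_y\|\}.$$

For $1\le\kappa\le K$, a trajectory has **type $(\kappa,K)$** if there are numbers $\tau_n>0$ such that the *rates* $r_n^i=\alpha_n^i/\tau_n$ satisfy

$$1\le r_n^i\le K,\qquad r_m^i\le\kappa\,r_n^i\qquad\text{for all } i,m,n.\tag{2}$$

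The common clock $t_n=\tau_1+\dots+\tau_n$ may be arbitrarily irregular, as in the time warpings of Tallec & Ollivier (2018). Note that $\tau_n\le1$.

Static time scales have type $(1,K)$. Type $(K,K)$ means only that $\max_i\alpha_n^i\le K\min_i\alpha_n^i$ at each step. In particular, gates lying in $[2^{-i},1]$ have this type with $K=2^i$.

The **threshold** $\eta_*(\kappa,K)$ is the supremum of all $\eta_0$ with the following property: for every LEM of any width and input dimension with $\eta\le\eta_0$, every trajectory of type $(\kappa,K)$ satisfies

$$\sup_{k\le n}\left\|\frac{\partial X_n}{\partial X_k}\right\|<\infty.$$

## 3 Related Work

The closest result is Proposition 4.2 of Rusch et al. (2022). It uses the row-sum norms $\|W\|_\infty$, which can exceed the spectral norms by a factor $\sqrt d$, and its proof requires $n\Delta t$ to be bounded. Row-sum norms also enter the stability conditions for LSTMs in Miller & Hardt (2019) and for GRUs in Bonassi et al. (2021). Such entrywise conditions tolerate arbitrary update schedules, a principle that goes back to Chazan & Miranker (1969). Christodoulides et al. (2026) obtain spectral conditions for a GRU, but for its candidate-state map and not for the full transition.

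For static time constants and constant inputs, Retnaraj et al. (2026) prove global stability of firing-rate networks under diagonal stability, however heterogeneous the time constants are. Krishnamurthy et al. (2022) and Fioratti et al. (2026) locate the onset of chaos in random gated networks through mean-field or fixed-point analysis. The latter find a critical gain that does not depend on the range of chrono-initialized scales. Our results show that the range does matter once inputs can move the gates.

The classical $L^2$ small-gain argument (Zames, 1966) gives the sufficient condition $\eta\lesssim\kappa^{-1/2}$; see (8) and (9) below. We know of no earlier width-free condition of better order, and of no earlier sharp result in terms of the range of scales.

Several of our tools are classical. We run the small-gain argument in a norm of the type studied by Nikol'skii (1975), and we pass from square integrability to exponential decay as in Datko (1972). The logarithm produced by truncating the Hilbert matrix underlies the examples of Menshov (1923). The same truncation phenomenon governs the worst case of successive over-relaxation (Oswald, 1994).

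## 4 Rigorous Analysis of the Threshold

Set $G(1,K)=1$. For $\kappa>1$, let $p=\lceil \ln K/\ln\kappa\rceil$ be the number of swings needed to cross the spread, and define

$$
G(\kappa,K)=\max\left\{\kappa^{\frac{p-1}{2p}},\ \left[\sqrt K\left(1+\ln\frac{\kappa}{K^{1/p}}\right)^{p-1}\right]^{\frac1{p+1}}\right\}.\tag{3}
$$

In particular, $G(K,K)=K^{1/4}$.

**Bounds on gradients.** The first result, proved in **SM**§A.1, is uniform in the width, the sequence length and $\Delta t$.

**Proposition 4.1.** *Suppose that $\eta\le 1/(700\,G(\kappa,K))$. Along every trajectory of type $(\kappa,K)$,*

$$
\left\|\frac{\partial X_n}{\partial X_k}\right\|\le 8\sqrt{K/\kappa}\;\,2^{-\frac{\kappa}{1200K}(t_n-t_k)},\qquad k\le n.\tag{4}
$$

*Moreover, every scalar weight or bias $\theta$ satisfies $|\partial X_n/\partial\theta|\le C\max(1,\sup_k\|u_k\|_\infty)$, where $C$ depends only on $\kappa$ and $K$.*

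**Sharpness.** The converse, proved in **SM**§A.2, needs neither state-dependent gates nor an irregular clock.

**Proposition 4.2.** *For all $1\le\kappa\le K$ and $0<\Delta t\le1$, there is a LEM of width $O(K\ln 2K)$, with $W_1=W_2=0$ and $\eta\le400/G(\kappa,K)$, that has the following property. For some bounded input sequence, the trajectory from $X_0=0$ has type $(\kappa,K)$ with constant $\tau_n$, and $\|\partial X_n/\partial X_0\|$ grows exponentially in $n$.*

Together, the two propositions answer our question:

$$
\boxed{\ \frac1{700\,G(\kappa,K)}\le\eta_*(\kappa,K)\le\frac{400}{G(\kappa,K)}\ }\tag{5}
$$

The following table lists some special cases. In the two rows with a real exponent $a$, the constants may depend on $a$.

| Time scales | Order of $\eta_*$ |
|---|---|
| static ($\kappa=1$), any spread | $1$ |
| unrestricted within the spread ($\kappa=K$) | $K^{-1/4}$ |
| $K=\kappa^a$ with $1\le a<3/2$ | $\kappa^{-1/4}$ |
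| $K=\kappa^a$ with $3/2\le a<2$ | $K^{-1/6}(1+\ln K)^{-1/3}$ |
| $K=\kappa^p$ with $p$ an integer | $\kappa^{-p/(2p+2)}$ |
| $K\to\infty$ with $\kappa$ fixed | $\kappa^{-1/2}$ |

The construction explains these exponents. Within one slow time unit, a layer of fast neurons can display a stored perturbation through about $K$ different saturation patterns. A different neuron copies each pattern, which multiplies the norm by $\sqrt K$. Masking and copying cost one weight matrix each, so the loop is critical when $\eta^2\sqrt K\approx1$.

If the swing is limited, a neuron that copies quickly also forgets quickly. The copies must then be relayed through slower layers, and each relay costs another matrix. Any swing left unused in a relay yields a logarithmic gain. Proposition 4.1 says that no other mechanism lowers the critical norm by more than a constant factor.

**Random weights.** The quarter power does not depend on specially designed matrices. Rusch et al. initialize weights uniformly on $[-1/\sqrt d,1/\sqrt d]$, and we multiply this law by a gain $\gamma$. The next result is proved in **SM**§A.3.

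**Proposition 4.3.** *Fix $K\ge1$ and $\gamma>0$. Let $W_y,W_z$ have independent entries, uniform on $[-\gamma/\sqrt d,\gamma/\sqrt d]$. Let $W_1=W_2=0$, and let the matrix obtained by stacking $V_1,V_2,V_z,V_y$ have rank $4d$. With probability tending to one as $d\to\infty$:*

1. *if $\gamma\le K^{-1/4}/900$, then (4), with $\kappa=K$, holds along every trajectory of type $(K,K)$;*
2. *if $\gamma\ge40K^{-1/4}$, then some bounded input produces a trajectory of type $(K,K)$ on which $\|\partial X_n/\partial X_0\|$ grows exponentially.*

**Comparison with the GRU.** The GRU (Cho et al., 2014) is

$$h_n=(1-\alpha_n)\odot h_{n-1}+\alpha_n\odot\sigma\big(W_h(\psi_n\odot h_{n-1})+V_hu_n+b_h\big),$$

with update gate $\alpha_n=\hat\sigma(W_\alpha h_{n-1}+V_\alpha u_n+b_\alpha)$ and reset gate $\psi_n=\hat\sigma(W_\psi h_{n-1}+V_\psi u_n+b_\psi)$. Define $\eta_*^{\rm GRU}$ as in Section 2, imposing (2) on the update gates and bounding all three recurrent matrices. In **SM**§A.4 we prove the following.

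**Proposition 4.4.** *For all $1\le\kappa\le K$,*

$$\frac1{12\sqrt\kappa}\le\eta_*^{\rm GRU}(\kappa,K)\le\frac{70}{\sqrt\kappa}.$$

For $\kappa=K$, LEM therefore tolerates weights that are larger by a factor of order $K^{1/4}$. The reason is that a reset gate can mask a stored vector without erasing it, whereas LEM must first pass the vector through a weight matrix.

## 5 Discussion

Formula (5) separates the cost of having many scales from the cost of adapting them. Static scales do not change the order of the threshold, however widely they are spread. Adaptive scales do, and their cost rises from $\kappa^{1/4}$ to $\kappa^{1/2}$ as the surrounding spread grows. When the gates move freely, four additional octaves of time scale halve the admissible spectral norm in LEM, up to the constants in (5). In a GRU, two octaves do so.

The constants in (5) are far apart and have not been optimized. The result is thus a scaling law, and it improves numerically on the $L^2$ condition only for very large ranges. It also concerns worst-case inputs. Our exploding examples use an input dimension proportional to the width and a small clock step, and they do not imply that trained networks explode on natural data. The thresholds for inputs of fixed dimension, and for random inputs, remain to be determined.

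---

# Supplementary Material

## A Supplement to the Rigorous Analysis

Throughout, $G=G(\kappa,K)$. The letters $\rho,\rho_1,\rho_2,\dots$ range over the dyadic numbers $1,2,4,\dots$. For $f\in L^2(\mathbb R;\mathbb R^d)$, write

$$\omega(f,h)=\sup_{0\le h'\le h}\|f(\cdot+h')-f\|_2.$$

### A.1 Proof of Proposition 4.1

We construct a norm on signals in which a weight matrix has gain at most its spectral norm, and a layer of gated neurons has gain $O(G)$. The first ingredient is a weighted inequality.

**Lemma A.1.** *Let $R\ge1$ and $h>0$. Suppose that weights $\mu^1,\dots,\mu^d$ on $\mathbb R$ satisfy $0\le\mu^i\le2R$ and $\int_I\mu^i\le|I|+3h$ for every interval $I$. Then*

$$
\|f\|_\mu:=\Big(\sum_i\int|f^i|^2\mu^i\Big)^{1/2}\le2\|f\|_2+3\sum_{\rho\le R}\sqrt\rho\;\omega(f,h/\rho).
$$

*Proof.* Let $E_j$ denote averaging over the intervals of the grid $\ell_j\mathbb Z$, where $\ell_j=2^{-j}h$. If $g$ is constant on these intervals, then

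$$\|g\|_\mu^2\le(1+3\cdot2^j)\|g\|_2^2\le4\cdot2^j\|g\|_2^2.$$

Summing over the same intervals $I$,

$$
\|(E_{j+1}-E_j)f\|_2^2\le\|f-E_jf\|_2^2=\sum_I\frac1{2\ell_j}\iint_{I\times I}|f(t)-f(v)|^2\,dt\,dv\le\omega(f,\ell_j)^2.
$$

With $J=\lfloor\log_2R\rfloor$, write

$$f=E_0f+\sum_{j<J}(E_{j+1}-E_j)f+(f-E_Jf).$$

Apply the first estimate to every term except the last. For the last, use $\mu^i\le4\cdot2^J$. Since $2\sqrt2<3$, the claim follows. ∎

The next lemma selects the smoothness to be measured. This is where formula (3) arises.

**Lemma A.2.** *There is a function $\varphi$ on $[1/K,1]$ such that $\sqrt h\le\varphi(h)\le2$ and*

$$1+\sum_{\rho\le\min(\kappa,Kh)}\sqrt\rho\;\varphi(h/\rho)\le19G\,\varphi(h).\tag{6}$$

*Proof.* For $P\ge1$, put $Z_0(P)=1$ and

$$Z_j(P)=\sum_{\substack{\rho_1,\dots,\rho_j\le\kappa\\ \rho_1\cdots\rho_j\le P}}(\rho_1\cdots\rho_j)^{1/2}.$$

We claim that

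$$Z_j(K)\le18^jG^{j+1}.\tag{7}$$

This is clear if $j=0$ or $\kappa=1$. Otherwise, let $0<\delta\le\frac12$ and $\Pi=\rho_1\cdots\rho_{j-1}$. The geometric sum over $\rho_j$ is at most

$$4\min(\kappa\Pi,K)^{1/2}\le4(\kappa\Pi)^\delta K^{1/2-\delta}.$$

Summing over the other variables gives

$$Z_j(K)\le4\sqrt K\,(\kappa^j/K)^\delta\,(1-2^{-\delta})^{-(j-1)}.$$

We choose $\delta$ according to $j$.

- If $j<p$, take $\delta=\frac12$. Then $Z_j(K)\le4^j\kappa^{j/2}\le4^jG^{j+1}$, by the first term of (3).
- If $j=p$, put $\lambda=1+\ln(\kappa/K^{1/p})$ and take $\delta=1/(2\lambda)$. Then $(\kappa^p/K)^\delta\le e^{p/2}$ and $1-2^{-\delta}\ge\delta/2$. Hence $Z_p(K)\le(4\sqrt e)^p\sqrt K\lambda^{p-1}\le7^pG^{p+1}$.
- If $j>p$, take $\delta=\frac1{12}$, so that $(1-2^{-\delta})^{-1}<18$. Write $K=\kappa^a$. Since $a\ge1$ and $a>p-1$, we have $j-a\le2(j-p)$ and $p+1\le3a$. Thus $\frac{j-a}{12}\le\frac{a(j-p)}{2(p+1)}$, which gives $\sqrt K(\kappa^j/K)^\delta\le K^{\frac{j+1}{2(p+1)}}\le G^{j+1}$.

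This proves (7). Now define

$$\varphi_0(h)=\sum_{j\ge0}(19G)^{-j-1}Z_j(Kh).$$

Each $Z_j$ is nondecreasing, so (7) gives $\varphi_0\le1$. The recursion

$$Z_{j+1}(P)=\sum_{\rho\le\min(\kappa,P)}\sqrt\rho\,Z_j(P/\rho)$$

shows that $\varphi_0$ satisfies (6) with equality.

Finally, set $\varphi(h)=\varphi_0(h)+\sqrt h$. This adds at most $(1+\log_2\kappa)\sqrt h$ to the left side of (6), and $19G\sqrt h$ to the right side. Since $G\ge\kappa^{1/4}$, the inequality is preserved. ∎

Define the norm

$$\mathcal N(f)=\max\Big\{\|f\|_2,\ \sup_{1/K\le h\le1}\frac{\omega(f,h)}{\varphi(h)}\Big\}.$$

It is finite on $L^2$, and $\mathcal N(Wf)\le\|W\|\,\mathcal N(f)$ for every constant matrix $W$.

Fix a horizon $N$, and call the intervals $I_n=[t_{n-1},t_n)$, $1\le n\le N$, *cells*. To a sequence $(x_n)$ we associate two step functions, given by $x^+=x_n$ and $x^-=x_{n-1}$ on $I_n$. Both vanish outside $[0,t_N)$.

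**Lemma A.3.** *Let the gates $\alpha_n\in(0,1]^d$ satisfy (2), and let*

$$x_0=0,\qquad x_n=(1-\alpha_n)\odot x_{n-1}+\alpha_n\odot g_n.$$

*Suppose that $|g_n^i|\le|f^i(t)|$ for all $i$, all $n\le N$ and all $t\in I_n$. Then*

$$\mathcal N(x^\pm)\le114\,G\,\mathcal N(f),\qquad \max_{n\le N}|x_n|\le114\,G\sqrt{K/\kappa}\;\mathcal N(f).$$

*Proof.* First consider one coordinate, and omit its index. We have $x^\pm(t)=\int T^\pm(t,v)g^+(v)\,dv$, where for $t\in I_n$ and $v\in I_m$,

$$T^+(t,v)=\mathbf 1_{m\le n}\,r_m\prod_{m<l\le n}(1-\alpha_l),\qquad T^-(t,v)=\mathbf 1_{m<n}\,r_m\prod_{m<l<n}(1-\alpha_l).$$

Both kernels vanish elsewhere. Fix a sign and write $T$ for the kernel. Then $0\le T\le K$, and telescoping gives $\int T(t,v)\,dv\le1$.

For $v\in I_m$, the function $T(\cdot,v)$ vanishes before an onset time $o(v)$ and is nonincreasing afterwards. The onset is $t_{m-1}$ for $T^+$ and $t_m$ for $T^-$. For $0<h\le\infty$, put

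$$\mu_h(v)=\int_{o(v)}^{o(v)+h}T(t,v)\,dt,$$

with $\mu_h=0$ outside the cells. For finite $h$, monotonicity gives

$$\int|T(t+h,v)-T(t,v)|\,dt=2\mu_h(v).$$

The integral of the same difference over $v$ is at most $2$. Since $\mu_h$ is nondecreasing in $h$, the Cauchy–Schwarz inequality yields

$$\|x^\pm\|_2^2\le\int f^2\mu_\infty,\qquad\omega(x^\pm,h)^2\le4\int f^2\mu_h.\tag{8}$$

We next bound these weights pointwise. By (2), $r_m\tau_n\le\kappa\alpha_n$. So for $v\in I_m$,

$$\mu_h(v)\le Kh,\qquad\mu_h(v)\le\mu_\infty(v)\le\alpha_m+\kappa\sum_{n>m}\alpha_n\prod_{m<l<n}(1-\alpha_l)\le2\kappa.\tag{9}$$

The weights are much smaller on average. For every interval $I$,

$$\int_I\mu_h\le|I|+2h,\qquad\int_I\mu_\infty\le|I|+3.\tag{10}$$

For the first inequality, note that all the values $o(v)$ with $v\in I$, except at most one, lie in the closure of $I$. The union of the intervals $[o(v),o(v)+h]$ therefore has measure at most $|I|+2h$. Now use Fubini's theorem and $\int T\,dv\le1$.

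For the second inequality, let $I_m$ be the last cell meeting $I$. Times $t$ in cells meeting $I$ contribute at most $|I|+2$, and earlier times contribute nothing. For $t\in I_n$ with $n>m$,

$$\int_IT(t,v)\,dv\le\prod_{m<l<n}(1-\alpha_l)\le\prod_{m<l<n}(1-\tau_l).$$

These times contribute at most $\sum_{n>m}\tau_n\prod_{m<l<n}(1-\tau_l)\le1$. This proves (10).

Return now to all $d$ coordinates, and let $1/K\le h\le1$. By (9) and (10), Lemma A.1 applies to the weights $\mu_h^i$ with $R=\min(\kappa,Kh)$. Every scale $h/\rho$ that occurs lies in $[1/K,1]$. Thus (6) gives

$$\|f\|_{\mu_h}\le57G\,\varphi(h)\,\mathcal N(f).$$

The same argument with $h=1$ and $R=\kappa$ gives $\|f\|_{\mu_\infty}\le114G\,\mathcal N(f)$. By (8), these two bounds prove the first assertion.

For the second assertion, fix $t\in I_n$ and let $\mu^i$ be $\kappa/K$ times the kernel $T^+(t,\cdot)$ of coordinate $i$. Cauchy–Schwarz gives $|x_n|\le\sqrt{K/\kappa}\,\|f\|_\mu$. Each $\mu^i$ is at most $\kappa$ and has mass at most one. Lemma A.1 with $h=1$ and $R=\kappa$ again gives $\|f\|_\mu\le114G\,\mathcal N(f)$. ∎

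*Proof of Proposition 4.1.* Let $\delta X_n=(\delta z_n,\delta y_n)$ be the image of a unit vector under $\partial X_n/\partial X_0$. Differentiating (1), and using $\hat\sigma'=\hat\sigma(1-\hat\sigma)$, we obtain

$$
\begin{aligned}
\delta z_n&=(1-\alpha^z_n)\odot\delta z_{n-1}+\alpha^z_n\odot\big[\sigma'(C_n)\odot W_z\delta y_{n-1}+w_n\odot W_1\delta y_{n-1}\big],\\
\delta y_n&=(1-\alpha^y_n)\odot\delta y_{n-1}+\alpha^y_n\odot\big[\sigma'(D_n)\odot W_y\delta z_n+\bar w_n\odot W_2\delta y_{n-1}\big],
\end{aligned}\tag{11}
$$

where

$$w_n=(1-\hat\sigma(A_n))\odot(\sigma(C_n)-z_{n-1}),\qquad \bar w_n=(1-\hat\sigma(B_n))\odot(\sigma(D_n)-y_{n-1}).$$

The entries of $w_n$ and $\bar w_n$ lie in $[-2,2]$. Hence each of $\delta z$ and $\delta y$ is the sum of a freely decaying initial condition and two sequences covered by Lemma A.3. The dominating functions $f$ are $W_z\delta y^-$ and $2W_1\delta y^-$ for $\delta z$. They are $W_y\delta z^+$ and $2W_2\delta y^-$ for $\delta y$.

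Each coordinate of the free part is its initial value times a function with values in $[0,1]$. This function vanishes for $t<0$, is nonincreasing for $t\ge0$, and has integral at most $\sum_n\tau_n\prod_{l<n}(1-\tau_l)\le1$. So the free part has $L^2$ norm at most $1$ and modulus $\omega$ at most $\sqrt{2h}$. Its $\mathcal N$-norm is therefore at most $\sqrt2$.

Let $S<\infty$ be the largest of the four numbers $\mathcal N(\delta z^\pm)$, $\mathcal N(\delta y^\pm)$. Lemma A.3 gives

$$S\le\sqrt2+342\,G\eta\,S\le\sqrt2+S/2,$$

so $S\le3$. The pointwise part of that lemma then gives $|\delta z_n|,|\delta y_n|\le1+\frac32\sqrt{K/\kappa}$.

The horizon was arbitrary, and every tail of the trajectory has the same type. Writing $\Phi_{n,k}=\partial X_n/\partial X_k$, we conclude that for all $k\le n$ and all unit vectors $\xi$,

$$\|\Phi_{n,k}\|\le4\sqrt{K/\kappa},\qquad\sum_{m>k}\tau_m|\Phi_{m,k}\xi|^2\le18.$$

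Consequently,

$$(t_n-t_k)\,|\Phi_{n,k}\xi|^2=\sum_{k<m\le n}\tau_m|\Phi_{n,m}\Phi_{m,k}\xi|^2\le288K/\kappa.$$

Thus $\|\Phi_{n,k}\|\le\frac12$ whenever $t_n-t_k\ge1152K/\kappa$. Since $\tau_m\le1$, any range of steps splits into pieces of clock length between $1152K/\kappa$ and $1200K/\kappa$, followed by one shorter piece. Multiplying the bounds for the pieces proves (4).

Finally, consider the derivative of step $k$ with respect to $\theta$, with $X_{k-1}$ held fixed. It carries a gate as a factor, and its norm is at most $4K\tau_k\max(1,\|u_k\|_\infty)$. By (4), $\sum_{k\le n}\tau_k\|\Phi_{n,k}\|$ is bounded in terms of $\kappa$ and $K$. The chain rule gives the last assertion. ∎

### A.2 Proof of Proposition 4.2

We work with the linear equation

$$\dot x=r(t)\odot\big(s(t)\odot Mx-x\big),\qquad M=\begin{pmatrix}0&W_z\\W_y&0\end{pmatrix}.\tag{12}$$

We call $s^i$ the *slope* of neuron $i$, $(Mx)^i$ its *signal*, and their product its *drive*.

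**Lemma A.4.** *Let $r,s$ be piecewise continuous and $P$-periodic, with $0\le s^i\le1$, $1\le r^i\le K$ and $\sup r^i\le\kappa\inf r^i$. Suppose that (12) has a nonzero solution with $x(t+P)=\beta x(t)$, where $\beta>1$. Consider any LEM with these $W_y,W_z$, with $W_1=W_2=0$, and with stacked input matrix of rank $4d$. Then some bounded input produces, from $X_0=0$, a trajectory of type $(\kappa,K)$ with constant $\tau_n$ on which $\|\partial X_n/\partial X_0\|$ grows exponentially.*

*Proof.* The monodromy matrix of (12) has spectral radius above one. By continuity, this remains true after replacing $s$ by $\max(s,\varepsilon)$ for a small $\varepsilon>0$.

Let $\tau=P/Q$ for an integer $Q$ large enough that $K\tau<\Delta t$. Choose $Q$-periodic values $A_n,B_n,C_n,D_n$ such that

$$\alpha_n=\tau r(n\tau),\qquad(\sigma'(C_n),\sigma'(D_n))=s(n\tau).$$

These values determine bounded states through (1). By the rank assumption, they are the actual preactivations for some bounded input sequence.

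By (11), the one-step Jacobians are $Q$-periodic and equal

$$I+\tau\operatorname{diag}(r(n\tau))\big(\operatorname{diag}(s(n\tau))M-I\big)+O(\tau^2).$$

Their product over one period tends to the monodromy matrix as $Q\to\infty$. For large $Q$, it therefore has spectral radius above one. ∎

To apply the lemma, we prescribe periodic rates and nonnegative, piecewise constant drives $g$ with $g(t+P)=\beta g(t)$. Let $x$ be the solution of $\dot x=r\odot(g-x)$ that vanishes at $-\infty$. Then $x(t+P)=\beta x(t)$, and each $x^i(t)$ lies between zero and the largest drive it has received so far. It suffices to check that

$$(Mx)^i(t)\ge g^i(t)\quad\text{whenever } g^i(t)>0.\tag{13}$$

Indeed, we may then take $s^i=g^i/(Mx)^i$ where $g^i>0$, and $s^i=0$ elsewhere. These slopes are periodic and piecewise continuous, and they lie in $[0,1]$.

*Proof of Proposition 4.2.* Put $\eta_0=400/G$. If $G<3$, take $d=1$, $W_y=W_z=\eta_0$ and $r=s=1$. Lemma A.4 then applies to $x(t)=e^{(\eta_0-1)t}(1,1)$.

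Assume that $G\ge3$. According to which term attains the maximum in (3), take $(j,q)=(p-1,\kappa)$ or $(j,q)=(p,K^{1/p})$. In both cases $j\ge1$, and

$$G^{j+1}=q^{j/2}\lambda^{j-1},\qquad\lambda:=1+\ln(\kappa/q),\qquad q\le\kappa\le q^2,\qquad q^j\le K.$$

Since $G\le\sqrt q\,(1+\ln q)$, we have $q\ge2$. Let $b\ge2$ be the power of two in $(q/2,q]$, and put $n_l=b^{j-l+1}$ for $1\le l\le j$.

**The network.** Let $m$ be the least even integer with $2^m\ge1000\sqrt{n_1}$. Arrange $m$ identical modules in a ring, each with layers $0,\dots,j$. Layer $0$ has $4n_1$ neurons. For $l\ge1$, the neurons of layer $l$ are indexed by the integers $2b\le i<3n_l$. In particular, layer $j$ has $b$ neurons.

Let $H_0=\mathbf 1,H_1,H_2,\dots$ be the mutually orthogonal $\pm1$ rows of the Sylvester–Hadamard matrix of order $4n_1$. The network has the following links.

- Neuron $i$ of layer $1$ reads layer $0$ with weight vector $\eta_0H_i/\sqrt{4n_1}$.
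- For $1\le l<j$, divide layer $l$ into *blocks*, with block $k$ consisting of the neurons $kb,\dots,kb+b-1$ for $2\le k<3n_{l+1}$. Neuron $i$ of layer $l+1$ reads each neuron of block $k\ne i$ with weight $\eta_0/(\pi\sqrt b\,(i-k))$. It does not read block $i$.
- Each neuron in layer $0$ of the next module reads each neuron of layer $j$ with weight $\eta_0/\sqrt{4n_1b}$.

Each link has norm at most $\eta_0$. For the second kind, this follows from Hilbert's inequality: the matrix with entries $1/(i-k)$ and zero diagonal has norm at most $\pi$ on $\ell^2(\mathbb Z)$ (Hardy et al., 1934).

The ring has an even number of layers. Assign them alternately to $z$ and $y$, and equalize the dimensions with isolated neurons of rate $1$. Up to permutations and zero padding, $W_y$ and $W_z$ are direct sums of links, so their norms are at most $\eta_0$. The width is $O(mn_1)=O(K\ln2K)$.

**The schedule.** During *epoch* $\nu\in\mathbb Z$, which is the interval $[3\nu,3\nu+3)$, only module $\nu\bmod m$ is driven. We describe epoch $0$. Epoch $\nu$ is its translate, with all drives multiplied by $2^\nu$. Define the amplitudes

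$$a_1=\frac{\eta_0\sqrt{n_1}}{200},\qquad a_{l+1}=\frac{\eta_0\sqrt b\,\lambda}{200}\,a_l.$$

Layer $0$ always has rate $n_1$. For each index $i$ of layer $1$, its drive on $[(i-1)/n_1,\,i/n_1)$ is $(\mathbf 1+H_i)/2$. At other times its drive is zero.

Neuron $i$ of layer $l\ge1$ has rate $n_l$ and drive $a_l$ during its *slot* $[i/n_l,\,(i+1)/n_l)$. Outside its slots, it has drive zero and *resting rate* $\max(1,n_l/\kappa)$. Its value at the end of its slot is at least $(1-e^{-1})a_l$.

All rates lie in $[1,K]$, and each varies by a factor of at most $\kappa$. The period is $P=3m$, with $\beta=2^m$. It remains to check (13) for the three kinds of link.

**From layer $0$ to layer $1$.** The state of layer $0$ is a nonnegative combination of the vectors $(\mathbf 1+H_{i'})/2$ with $i'\ge 2b$. During the slot of neuron $i$, the coefficient with $i'=i$ is at least $(1-e^{-1})e^{-1}$. By orthogonality, the signal of neuron $i$ is at least

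$$(1-e^{-1})e^{-1}\eta_0\sqrt{n_1}\ge a_1.$$

**From layer $l$ to layer $l+1$.** Put $\ell=\min(b,\kappa/b)\ge1$. The resting rate of layer $l$ is at most $n_{l+1}/\ell$. The slots of block $k$ fill the interval $[k/n_{l+1},\,(k+1)/n_{l+1})$.

Consider a time in the slot of neuron $i$ of layer $l+1$, and an index $k$ with $1\le i-k\le\ell$. Block $k$ exists, because $k\ge2b-b\ge2$. Its neurons have rested for a time of at most $(\ell+1)/n_{l+1}$, so each has value at least $(1-e^{-1})e^{-2}a_l$.

Since $\kappa\le q^2$, we have $\ell\ge\kappa/(2q)$. Hence

$$\sum_{1\le v\le\ell}\frac1v\ge\max(1,\ln\ell)\ge\max(1,\lambda-1-\ln2)\ge\frac\lambda3.$$

These blocks therefore contribute at least

$$\frac{(1-e^{-1})e^{-2}}{3\pi}\,\eta_0\sqrt b\,\lambda\,a_l\ge0.009\,\eta_0\sqrt b\,\lambda\,a_l.$$

The other blocks with $k<i$ contribute nonnegatively. Blocks with $k>i$ were last driven $m$ epochs earlier, so their values are at most $2^{-m}a_l$. By Cauchy–Schwarz, they subtract at most

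$$\eta_0\sqrt{3n_1}\,2^{-m}a_l\le0.002\,\eta_0a_l.$$

The signal is thus at least $0.007\,\eta_0\sqrt b\,\lambda\,a_l\ge a_{l+1}$.

**From layer $j$ to the next module.** The slots of layer $j$ fill $[2,3)$, and its resting rate is $1$. Throughout epoch $1$, its $b$ neurons have values at least $(1-e^{-1})e^{-4}a_j\ge a_j/100$. Every neuron in the next layer $0$ therefore has signal at least

$$\frac{\eta_0}{200}\sqrt{\frac b{n_1}}\;a_j=\Big(\frac{\eta_0}{200}\Big)^{j+1}b^{j/2}\lambda^{j-1}\ge\Big(\frac{\eta_0G}{200}\Big)^{j+1}2^{-j/2}\ge2.$$

Its drive in epoch $1$ is at most $2$.

This establishes (13). Take the stacked input matrix to be the identity and apply Lemma A.4. ∎

### A.3 Proof of Proposition 4.3

Write $W_y=\gamma U^y/\sqrt d$ and $W_z=\gamma U^z/\sqrt d$, where the entries of $U^y,U^z$ are uniform on $[-1,1]$.

A $d\times d$ matrix with i.i.d. bounded, centered entries of variance $v^2$ has norm $(2v+o(1))\sqrt d$ in probability (Geman, 1980). Hence $\eta\to2\gamma/\sqrt3$, and part 1 follows from Proposition 4.1.

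For part 2, let $b=\lfloor K\rfloor$ and $d\ge b$. We construct a solution $x=(x^z,x^y)$ of (12) with $x(t+1)=2x(t)$.

For $i\le b$ and $\nu\in\mathbb Z$, give the $i$-th $z$-neuron rate $b$ and drive $2^\nu$ in the slot $[\nu+(i-1)/b,\ \nu+i/b)$. In all other cases, the $z$-neurons have rate $1$ and drive zero. Thus $x^z$ is deterministic. For $-1\le t<1$, each of its first $b$ coordinates is at least $\frac14(1-e^{-1})e^{-1}$. Hence

$$|x^z(t)|\ge\sqrt b/18,\qquad -1\le t<1.$$

Give all $y$-neurons rate $b$, and put $F_k(t)=(U^yx^z(t))_k$. In each slot immediately preceding a slot of neuron $i$, let the $k$-th $y$-neuron have slope

$$s^k(t)=\mathbf 1\{U^z_{ik}F_k(t)>0\}.$$

These slopes are $1$-periodic. They are piecewise constant, because $F_k$ is a finite sum of real exponentials on each slot. Let $x^y$ be the resulting solution that vanishes at $-\infty$.

The signal of the $i$-th $z$-neuron is then $\frac{\gamma^2}d\sum_{k=1}^d\xi_k(t)$, where

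$$\xi_k(t)=\int_{-\infty}^tb\,e^{-b(t-v)}\,s^k(v)\,U^z_{ik}F_k(v)\,dv.$$

The functions $\xi_k$ are i.i.d., with a law that does not depend on $d$. On $[0,1]$, they are bounded and Lipschitz with constants depending only on $b$.

We have $\mathbb EF_k^2=|x^z|^2/3$ and $\mathbb EF_k^4\le3(\mathbb EF_k^2)^2$. Hölder's inequality gives $\mathbb E|F_k|\ge|x^z|/3$. If $v$ lies in a slot immediately preceding one of neuron $i$, then by symmetry

$$\mathbb E\big[s^k(v)U^z_{ik}F_k(v)\big]=\tfrac12\,\mathbb E|U^z_{ik}|\;\mathbb E|F_k(v)|\ge|x^z(v)|/12.$$

For all other $v$, this expectation vanishes, because $U^z_{ik}$ is centered and independent of the other two factors. So for $t$ in the slot of neuron $i$ with $\nu=0$,

$$\mathbb E\,\xi_k(t)\ge(1-e^{-1})e^{-1}\frac{\sqrt b}{216}\ge\frac{\sqrt b}{930}.$$

Apply the law of large numbers on a finite grid of times, and extend to all times by the Lipschitz bound. With probability tending to one, each of the $b$ neurons has, throughout that slot, a signal of at least

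$$\frac{\gamma^2\sqrt b}{1000}\ge1.6\sqrt{b/K}\ge1.$$

This is (13) for the $z$-neurons, so their drives are realized by admissible periodic slopes. Lemma A.4 completes the proof. ∎

### A.4 Proof of Proposition 4.4

Suppose that all three recurrent norms are at most $\eta\le1/(12\sqrt\kappa)$. As in (11), a variation with $|\delta h_0|=1$ satisfies

$$\delta h_n=(1-\alpha_n)\odot\delta h_{n-1}+\alpha_n\odot g_n,$$

where

$$|g_n|\le(\eta+\eta^2/4+2\eta)\,|\delta h_{n-1}|\le4\eta\,|\delta h_{n-1}|.$$

On any finite horizon, (8) and (9) with $f=g^+$ give

$$\|\delta h^-\|_2\le1+4\eta\sqrt{2\kappa}\,\|\delta h^-\|_2.$$

Hence $\|\delta h^-\|_2\le2$. The kernels $T^+(t,\cdot)$ are bounded by $K$ and have mass at most one, so

$$|\delta h_n|\le1+\sqrt K\,\|g^+\|_2\le1+8\eta\sqrt K.$$

The same holds from any starting step. This proves the lower bound on $\eta_*^{\rm GRU}$.

For the upper bound, let $\eta_0=70/\sqrt\kappa$, and let $b$ be the power of two in $(\kappa/2,\kappa]$. Let $H$ be the Sylvester–Hadamard matrix of order $b$. Take $W_\alpha=W_\psi=0$ and two banks of $b$ neurons, each reading the other through $\eta_0H/\sqrt b$. The analogue of (12) is

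$$\dot x=r\odot\big(s\odot W_h(\psi\odot x)-x\big).$$

During $[\nu,\nu+1)$, drive the neurons of bank $\nu\bmod2$ in $b$ consecutive slots of equal length, with rate $b$ and drive $2^\nu$. Otherwise use rate $1$ and drive zero. During the slot of neuron $i$, set the reset gate on the other bank to $(\mathbf 1+H_i)/2$. Set the remaining reset gates to $\frac12$.

Throughout $[1,2)$, the values in bank $0$ are at least $(1-e^{-1})e^{-2}$. Each row of $H$ has at least $b/2$ positive entries. So each neuron of bank $1$ receives, during its slot, a signal of at least

$$(1-e^{-1})e^{-2}\,\frac{\eta_0\sqrt b}2\ge2.$$

This is the analogue of (13), with $P=2$ and $\beta=4$.

The proof of Lemma A.4 now applies with an input matrix of rank $3d$. The only additional step is to move the reset gates into $[\varepsilon,1-\varepsilon]$, which keeps the spectral radius of the monodromy matrix above one for small $\varepsilon$. The resulting trajectory has type $(\kappa,\kappa)$, and hence type $(\kappa,K)$. ∎
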